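# Best Arm Identification with Fairness Constraints on Hidden Subpopulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best arm identification with fairness constraints on subpopulations (BAICS) asks for the best of $K$ arms among those that harm no protected subpopulation. Existing solutions observe the subpopulation of every subject. We determine the cost of the problem when this label is hidden and subjects come from $r$ pools, each a known mixture of the $L$ subpopulations. For every composition matrix, we characterize the sample complexity of every instance up to constant factors in the high-confidence regime. Our main result is the exact exponent of the fairness margin $\Delta$: the worst-case cost is of order $K\Delta^{-2\kappa}\ln(1/\delta)$, where observed labels give $\kappa=1$. With a single pool and all subpopulations protected, $\kappa$ is an explicit combinatorial function of the population shares, and it takes every value from $L$ to $2L-1$. For almost every system of $r$ pools, $\kappa$ is determined by a finite system of moment equations, and
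$$2\lfloor (L-1)/r\rfloor+1\le\kappa\le\lfloor 2(L-1)/r\rfloor+1 .$$
These bounds differ by at most one, and both values can occur. As a consequence, we obtain the minimax rate for Gaussian location mixtures with arbitrary known weights.

## 1. Introduction

A policy with the best average performance may still hurt part of the population. Wu et al. (2023) therefore introduced the BAICS problem, in which an arm is eligible only if its mean reward is nonnegative on each protected subpopulation. They proved a lower bound on the sample complexity and matched it asymptotically with a Track-and-Stop algorithm. Zhu et al. (2026) extended this to exponential families and to more general fairness requirements. In both papers the experimenter chooses the subpopulation of each sample, and a constraint with margin $\Delta$ costs about $\Delta^{-2}\ln(1/\delta)$ samples.

The attributes that define protected subpopulations are often those that an experimenter cannot record. What is available instead is a proxy, such as a region or a recruitment channel, whose demographic composition is known. Without distributional assumptions, fairness is then generally not identifiable (Kallus et al. 2022). The Gaussian model of BAICS is different, because each pool produces a Gaussian mixture whose shape carries information about the worst-off subpopulation. We ask how many samples it takes to extract this information. Equivalently, we ask how much the labels are worth.

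Our contributions are as follows.

- **Every instance.** For every composition matrix we give a complexity $H(\boldsymbol\mu)$, a lower bound of order $H(\boldsymbol\mu)\ln(1/\delta)$, and an algorithm that matches it for small $\delta$ (Theorems 1 and 4).
- **No labels, or coarse labels.** We find the exact exponent of $\Delta$ for all population shares (Theorem 2). With no labels, equal shares cost $\Delta^{-2L}$. If one subpopulation is strictly the smallest, the cost is $\Delta^{-(4L-2)}$.
- **Proxies.** We find the exact exponent for every composition matrix outside an algebraic hypersurface (Theorem 3). The cost is about $\Delta^{-2-4(L-1)/r}$, so a proxy with $r$ values divides the excess exponent by $r$.
- **Mixture estimation.** The same inequalities give minimax rates for one Gaussian mixture with any known weights, and for several mixtures that share their components (Corollary 2).

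Other work on constrained best arm identification observes the constrained quantities directly (Katz-Samuels and Scott 2019, Cai and Kandasamy 2025). Russac et al. (2021) consider a mode in which the subpopulation is unobserved, but their target is a population average, which needs no labels.

The closest mathematical results concern a single mixture of $L$ Gaussians. Its minimax rate is $n^{-1/(4L-2)}$ for unknown weights (Heinrich and Kahn 2018, Wu and Yang 2020) and $n^{-1/(2L)}$ for uniform weights (Hundrieser et al. 2025). For two components with unknown variances, balanced and unbalanced known weights give different rates (Feller et al. 2019, Manole and Ho 2020). Lindberg et al. (2021) count solutions of moment equations with known weights. We are not aware of sharp rates for general known weights, or for $1<r<L$ overlapping pools.

We borrow the moment comparison in Lemma 1 from Wu and Yang (2020), and the idea of examining clusters of atoms scale by scale from Heinrich and Kahn (2018). Our algorithm follows the LUCB pattern of Kalyanakrishnan et al. (2012). The main new argument is in Section 3.4. It shows that the moment equations of generic pools have no singular solution, even asymptotically as atoms collide.

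## 2. Setting and Formulation

There are $K\ge2$ arms and $L$ subpopulations, of which the first $M\ge1$ are protected. Arm $k$ has a vector of means $\mu_k\in\Theta=(-B,B)^L$, where $B$ is known. Its reward on subpopulation $l$ has law $\mathcal N(\mu_{k,l},1)$.

There are $r$ pools, and $Q_{il}$ is the known share of subpopulation $l$ in pool $i$. Thus $Q$ is a nonnegative $r\times L$ matrix with unit row sums. Its columns $Q_1,\dots,Q_L\in\mathbb R^r$ are nonzero. Pool $i$ makes up a known fraction $\pi_i>0$ of the population, so the population shares are $q=Q^{\top}\pi$.

At each step the algorithm chooses an arm $k$ and a pool $i$. It observes only an independent reward with law $P_{i,\mu_k}$, where
$$P_{i,x}=\sum_{l=1}^L Q_{il}\,\mathcal N(x_l,1).$$
The sampling model of Wu et al. (2023) is $Q=I$, and $r=1$ means that nothing is known about individual subjects. If subjects instead arrive from pool $i$ with probability $\pi_i$, and the pool is observed, all our bounds change by constant factors only.

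Put $g(x)=\min_{l\le M}x_l$. Arm $k$ is *feasible* if $g(\mu_k)\ge0$, and its *quality* is $q\cdot\mu_k$. Let $k^*$ be the feasible arm of largest quality, and let $\mu^*$ be that quality. If no arm is feasible, put $k^*=0$ and $\mu^*=-\infty$.

For $\Delta>0$, let $\mathcal S_\Delta$ be the set of instances $\boldsymbol\mu\in\Theta^K$ such that

- $g(\mu_{k^*})\ge\Delta$ if $k^*\ne0$, and
- every arm $k\ne k^*$ has $g(\mu_k)\le-\Delta$ or $q\cdot\mu_k\le\mu^*-\Delta$.

The union $\mathcal S=\bigcup_{\Delta>0}\mathcal S_\Delta$ is the usual class of BAICS instances, and it is dense in $\Theta^K$. An algorithm with stopping time $\tau_\delta$ and recommendation $\hat k$ is *$\delta$-PAC* if
$$\mathbb P_{\boldsymbol\mu}(\tau_\delta<\infty,\ \hat k\ne k^*)\le\delta\qquad\text{for all }\boldsymbol\mu\in\mathcal S .$$

Throughout, $0<\delta\le1/4$. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $Q,\pi,M,B$. They never depend on $K$, $\Delta$, $\delta$ or $\boldsymbol\mu$.

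## 3. Lower Bounds on the Sample Complexity

### 3.1. General sample complexity with hidden subpopulations

Powers and products of vectors are taken coordinatewise. Put $J=2L-1$ and
$$m_j(x,y)=Q(x^j-y^j)\in\mathbb R^r,\qquad \rho(x,y)=\max_{1\le j\le J}\|m_j(x,y)\|_\infty .$$
On $\Theta$, the pseudometric $\rho$ satisfies $|q\cdot x-q\cdot y|\le\rho(x,y)\le C\|x-y\|_\infty$. We use two elementary facts repeatedly.

- **(A)** Applying one invertible affine map of $\mathbb R$ to all coordinates of $x$ and $y$ transforms $(m_1,m_2,\dots)$ by an invertible lower triangular matrix.
- **(R)** The sequence $m_0=0,m_1,m_2,\dots$ satisfies the linear recurrence with characteristic polynomial $\prod_l(t-x_l)(t-y_l)$.

**Lemma 1.** *For $x,y\in\Theta$ and every pool $i$, $\mathrm{KL}(P_{i,x},P_{i,y})\le C\rho(x,y)^2$.*

*Proof.* By (A), we may translate so that $(Qy)_i=0$, with all coordinates in $[-2B,2B]$. Let $\varphi$ be the standard normal density and $\mathrm{He}_j$ the Hermite polynomials. The density of $P_{i,x}$ is $\varphi\sum_j(Qx^j)_i\mathrm{He}_j/j!$. By Jensen's inequality, the density of $P_{i,y}$ is at least $e^{-2B^2}\varphi$. Hence
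$$\mathrm{KL}\le\chi^2\le e^{2B^2}\sum_j\|m_j\|_\infty^2/j!.$$
By (R), $\|m_j\|_\infty\le C^j\rho(x,y)$, and the claim follows. ∎

Define the gaps and the complexity of an instance by
$$\varepsilon_k=\inf\{\rho(\mu_k,y):y\in\Theta,\ g(y)>0,\ q\cdot y>\mu^*\}\qquad(k\ne k^*),$$
$$\varepsilon_{k^*}=\inf\{\rho(\mu_{k^*},y):y\in\Theta,\ g(y)<0\}\quad(k^*\neq0),\qquad H(\boldsymbol\mu)=\sum_{k=1}^K\varepsilon_k^{-2}.$$

**Theorem 1.** *For every $Q$, every $\delta$-PAC algorithm and every $\boldsymbol\mu\in\mathcal S$,*
$$\mathbb E_{\boldsymbol\mu}[\tau_\delta]\ge cH(\boldsymbol\mu)\ln(1/\delta).$$

*Proof.* Assume $\mathbb E_{\boldsymbol\mu}[\tau_\delta]<\infty$. Let $N_{k,i}$ count the samples of arm $k$ from pool $i$, and put $N_k=\sum_iN_{k,i}$. Let $\boldsymbol\lambda\in\mathcal S$ have a different answer from $\boldsymbol\mu$. The change-of-measure inequality of Kaufmann et al. (2016, Lemma 1), applied at $\tau_\delta\wedge n$ with $n\to\infty$, gives
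$$\sum_{k,i}\mathbb E_{\boldsymbol\mu}[N_{k,i}]\,\mathrm{KL}(P_{i,\mu_k},P_{i,\lambda_k})\ge\mathrm{kl}(1-\delta,\delta)\ge c\ln(1/\delta).$$
Replace $\mu_k$ by any $y$ from the definition of $\varepsilon_k$. The resulting instance is a limit of such alternatives $\boldsymbol\lambda$. By Lemma 1, $\mathbb E_{\boldsymbol\mu}[N_k]\rho(\mu_k,y)^2\ge c\ln(1/\delta)$. Take the infimum over $y$ and sum over $k$. ∎

### 3.2. The exponent of the fairness margin

Theorem 1 does not say how small $\varepsilon_k$ can be when the margin is $\Delta$. We begin with an example.

**Example 1.** Take $r=1$, $L=M=2$ and $q=(1/3,2/3)$. The arm $\Delta(7,1)$ is feasible and the arm $\Delta(-1,5)$ is not. Both mixing distributions have first moment $3\Delta$ and second moment $17\Delta^2$. Their third moments differ by $32\Delta^3$, so separating the two arms takes order $\Delta^{-6}$ samples. If instead $q=(1/2,1/2)$, the first two moments determine the smaller mean, and order $\Delta^{-4}$ samples suffice.

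This suggests the following definition, with $\min\emptyset=\infty$:
$$\kappa(Q)=\min\{\kappa\ge1:\ \text{for all }x,y\in\mathbb R^L,\ \ m_1=\dots=m_\kappa=0\ \Rightarrow\ g(x)=g(y)\}.$$
Two things must be done. We must compute $\kappa(Q)$. We must also show that approximate moment matching, with atoms at several scales, produces nothing harder than exact matching does.

For a vector $w$ of $n$ positive weights, write $w(A)=\sum_{l\in A}w_l$. The *interlacing number* $\ell(w)$ is the largest $\ell$ for which there are sets $A_0=\emptyset,A_1,\dots,A_\ell\subseteq[n]$ with
$$w(A_0)<w(A_1)<\dots<w(A_\ell),\qquad A_j\subseteq A_{j+2}\quad(0\le j\le\ell-2).\tag{1}$$
Call the pools *disjoint* if each subpopulation occurs in exactly one pool. This includes $r=1$ and $Q=I$. Finally, put
$$G_{i,x}(t)=\sum_{l:\,x_l\le t}Q_{il},\qquad W(x,y)=\max_i\int|G_{i,x}-G_{i,y}|\,dt .$$
Thus $W$ is the largest Wasserstein-1 distance between corresponding mixing distributions.

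**Theorem 2.** *Let $M=L$, let the pools be disjoint, and let $w^{(i)}$ list the positive entries of row $i$ of $Q$. Then $\kappa(Q)=\max_i\ell(w^{(i)})$, and for all $x,y\in\Theta$,*
$$|g(x)-g(y)|\le CW(x,y),\qquad W(x,y)^{\kappa(Q)}\le C\rho(x,y).\tag{2}$$
*For $n$ weights, $n\le\ell(w)\le2n-1$, and every value in this range occurs. Equal weights give $n$. A unique smallest weight gives $2n-1$.*

**Theorem 3.** *Fix $r$, $L$ and $M$. There is a nonzero polynomial in the $r(L-1)$ free entries of $Q$ such that, whenever it does not vanish,*
$$2\Big\lfloor\frac{L-1}{r}\Big\rfloor+1\ \le\ \kappa(Q)\ \le\ \Big\lfloor\frac{2(L-1)}{r}\Big\rfloor+1\tag{3}$$
*and*
$$\|x-y\|_\infty^{\kappa(Q)}\le C\rho(x,y)\qquad\text{for all }x,y\in\Theta.\tag{4}$$

We call such a matrix *generic*. The bounds in (3) agree when the remainder of $L-1$ modulo $r$ is less than $r/2$. Otherwise they differ by one. Section 5.2 shows that both values can then occur on sets of positive measure, so no formula in $L$ and $r$ alone gives $\kappa$ in general. The bounds do not involve $M$, so the cost is already incurred by protecting one subpopulation.

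**Corollary 1.** *Under the hypotheses of Theorem 2 or Theorem 3, for $0<\Delta\le c$,*
$$\sup_{\boldsymbol\mu\in\mathcal S_\Delta}H(\boldsymbol\mu)\asymp K\Delta^{-2\kappa(Q)}.$$
*For an arbitrary $Q$, the lower bound holds with $\kappa(Q)$ replaced by any fixed positive integer $\kappa\le\kappa(Q)$.*

*Proof.* Let $\boldsymbol\mu\in\mathcal S_\Delta$. Each $y$ in the definition of $\varepsilon_k$ differs from $\mu_k$ by at least $\Delta$, either in $g$ or in quality. By (2) or (4), $\varepsilon_k\ge c\Delta^{\kappa(Q)}$.

Conversely, there are $x,y$ with $m_j=0$ for $j<\kappa$ and $g(x)<g(y)$. By (A), we may take $g(x)=-1$ and $g(y)=1$. Put $\mu_1=\Delta y$ and $\mu_k=\Delta x$ for $k>1$. This instance is in $\mathcal S_\Delta$, and all its gaps are at most $\rho(\Delta x,\Delta y)\le C\Delta^\kappa$. ∎

**Corollary 2.** *(a) For every known vector $w$ of positive weights summing to one, the minimax Wasserstein-1 risk for estimating the mixing distribution from $n$ samples of $\sum_lw_l\mathcal N(x_l,1)$, $x\in\Theta$, is of order $n^{-1/(2\ell(w))}$.*

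*(b) For generic $Q$ and $n$ samples from each $P_{i,x}$, the minimax risk for estimating $x\in\Theta$ in the maximum norm is of order $n^{-1/(2\kappa(Q))}$.*

*Proof.* If $X\sim P_{i,x}$, then $\mathrm{He}_j(X)$ has mean $(Qx^j)_i$ and bounded variance. Choose $\hat x$ in the closure of $\Theta$ whose first $J$ moments are closest to the sample averages of these statistics. Then $\mathbb E\rho(\hat x,x)\le Cn^{-1/2}$. Jensen's inequality with (2) or (4) gives the upper bounds.

For the lower bounds, use the pair $\Delta x,\Delta y$ from the preceding proof, with $\Delta=cn^{-1/(2\kappa(Q))}$. The two points are $c\Delta$ apart in either loss. By Lemma 1, the laws of the data have bounded divergence, so Le Cam's two-point bound applies. ∎

In particular, knowing the weights of a single mixture does not improve on the unknown-weight rate if the smallest weight is unique.

### 3.3. Proof of Theorem 2

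Let $D$ be a nonzero, right-continuous step function with compact support. Say that $D$ has *$b$ sign blocks* if $b$ is the largest number of increasing points at which its values are nonzero and alternate in sign. There are then points $z_1,\dots,z_{b-1}$ in the convex hull of its support such that
$$p(t)=\pm\prod_{j<b}(t-z_j)\quad\text{satisfies}\quad pD\ge0 .\tag{5}$$
So $D$ is not orthogonal to all polynomials of degree less than $b$.

**The inequality.** Put $\ell^*=\max_i\ell(w^{(i)})$. Fix a pool $i$ with weights $w$, and suppose that $D=G_{i,x}-G_{i,y}$ is nonzero. Let its signs alternate at $t_1<\dots<t_b$, where $b$ is its number of sign blocks.

Among the subpopulations of this pool, let $A_j=\{l:x_l\le t_j\}$ if $D(t_j)>0$, and $A_j=\{l:y_l\le t_j\}$ otherwise. Then $A_j\subseteq A_{j+2}$, $w(A_1)>0$, and
$$w(A_{j+1})>\min(G_{i,x},G_{i,y})(t_{j+1})\ge w(A_j).$$
Hence $b\le\ell^*$. We show at the end of the proof that $\ell^*\le J$.

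Put $\omega=\int|D|$. The points within $\omega/(4b)$ of some $z_j$ have measure at most $\omega/2$, and $|D|\le1$. Also $\int t^{j-1}D\,dt=-(m_j)_i/j$. With $p$ as in (5), it follows that
$$\frac\omega2\Big(\frac{\omega}{4b}\Big)^{b-1}\le\int pD\le C\max_{j\le\ell^*}\|m_j\|_\infty .$$
Since $\omega\le2B$, this gives $W(x,y)^{\ell^*}\le C\max_{j\le\ell^*}\|m_j\|_\infty$.

If $g(x)=x_l<g(y)$ and $l$ is in pool $i$, then $G_{i,x}-G_{i,y}\ge Q_{il}$ on $[g(x),g(y))$. Hence $|g(x)-g(y)|\le CW(x,y)$. After rescaling arbitrary $x,y$ into $\Theta$, these inequalities give $\kappa(Q)\le\ell^*$. They give (2) once we prove the reverse bound.

**A matching pair.** The next lemma is a real form of the existence of differentials with one zero and prescribed residues; see Gendron and Tahar (2022). We give a direct proof.

**Lemma 2.** *For any $h_1,\dots,h_\ell>0$, there are $0=t_0<\dots<t_\ell=1$ such that the step function equal to $(-1)^{j+1}h_j$ on $[t_{j-1},t_j)$, and to zero elsewhere, is orthogonal to all polynomials of degree at most $\ell-2$.*

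*Proof.* We may assume $\ell\ge2$. The conditions are
$$\sum_{j=1}^\ell(-1)^{j+1}h_j(t_j^k-t_{j-1}^k)=0\qquad(1\le k<\ell).$$
Let $\mathcal H\subseteq(0,\infty)^\ell$ be the set of heights for which they can be solved.

The set $\mathcal H$ is nonempty. Indeed, for fixed increasing $t_j$, these $\ell-1$ linear equations have a nonzero real solution $h$. By (5), its step function has $\ell$ sign blocks, so $h$ or $-h$ is positive.

The set $\mathcal H$ is open. The Jacobian in $t_1,\dots,t_{\ell-1}$ has entries $(-1)^{j+1}(h_j+h_{j+1})kt_j^{k-1}$, and it is nonsingular by the Vandermonde formula.

The set $\mathcal H$ is closed in $(0,\infty)^\ell$. By compactness, a limit of heights has a solution with nondecreasing $t_j$. If two of these coincided, the nonzero step function would have at most $\ell-1$ sign blocks, contrary to (5).

By connectedness, $\mathcal H=(0,\infty)^\ell$. ∎

Take a pool and sets as in (1) with $\ell=\ell^*$. Apply Lemma 2 with $h_j=w(A_j)-w(A_{j-1})$. For $l$ in this pool, let $x_l=t_{j-1}$, where $j$ is the least odd index with $l\in A_j$. If there is none, let $x_l=1$. Define $y_l$ in the same way from the even indices. Outside this pool, put $x_l=y_l=1$.

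Then $G_{i,x}-G_{i,y}$ is exactly the step function of Lemma 2, so $m_j=0$ for $j<\ell^*$. Moreover, $g(x)=0<t_1=g(y)$. Thus $\kappa(Q)\ge\ell^*$.

**The range of $\ell(w)$.** A nested chain shows that $\ell(w)\ge n$. In (1), the integer $|A_j|+|A_{j+1}|$ increases strictly with $j$ and lies in $[1,2n-1]$. Hence $\ell(w)\le2n-1$.

If $w_1<w_2\le\dots\le w_n$, this bound is attained by $A_{2j-1}=\{1,\dots,j\}$ and $A_{2j}=\{2,\dots,j+1\}$.

Finally, up to normalization, let $w$ have $b$ entries equal to $2$ and $n-b\ge1$ entries equal to $1$. The subset sums are integers, so $\ell(w)\le n+b$. Start from $A_0=\emptyset$ and a singleton $A_1$ of weight $1$. Form $A_{j+2}$ by adding weight $2$ to $A_j$, which is possible whenever $j+2\le n+b$. Thus $\ell(w)=n+b$. The case $b=0$ is that of equal weights. ∎

### 3.4. Proof of Theorem 3

Matching $m$ moments imposes $rm$ equations on $2L$ unknowns, two of which can be normalized by (A). This count suggests the upper bound in (3). To justify it, we rule out linear dependencies between the gradients of the equations. We do so first at exact solutions, and then along arcs on which the atoms collide.

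We use the following classical results.

- **Lüroth–Noether** (Schinzel 2000, Chapter 1). A subfield of $\mathbb R(t)$ containing $\mathbb R$ and a nonconstant polynomial equals $\mathbb R(S)$ for a polynomial $S$. Moreover, $\mathbb R(S)\cap\mathbb R[t]=\mathbb R[S]$.
- **Derivations** (Lang 2002, VIII.5). Any assignment of real values to real numbers that are algebraically independent over $\mathbb Q$ extends to a derivation of $\mathbb R$. A derivation is an additive map satisfying the product rule, and it vanishes on $\mathbb Q$.
- **Curve selection** (Bochnak et al. 1998). If a point is in the closure of a semialgebraic set, there is a real-analytic arc that starts there and lies in the set for all small $s>0$.
- **Tarski–Seidenberg** (Bochnak et al. 1998). A set defined by polynomial inequalities and real quantifiers is semialgebraic.
- **Borsuk–Ulam.** A continuous odd map from the unit sphere of $\mathbb R^L$ to $\mathbb R^n$, $n<L$, has a zero. Its use for matching moments follows the idea of Hobby and Rice (1965).

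#### Step 1: Reduction to independent entries

The set of $Q$ for which (3) or (4) fails is semialgebraic. By (A), it does not depend on $B$. It suffices to show that it contains no $Q$ whose free entries are algebraically independent. It then has measure zero, and so lies in the zero set of a nonzero polynomial.

Rescaling the rows of $Q$ does not change $\kappa(Q)$, and changes $\rho$ by a bounded factor. Multiplying them by further independent numbers, we may therefore assume that **all $rL$ entries of $Q$ are algebraically independent**.

Let $\mathcal O=\mathbb R[[s]]$. For $u\in\mathcal O$, write $v(u)$ for its order and $\bar u$ for its constant term. For vectors, $v$ is the least order of an entry. For polynomials over $\mathcal O$, the bar acts on each coefficient. The degree of a vector of polynomials is the largest degree of a component.

A *configuration* is a pair $x\ne y$ in $\mathcal O^L$. Real pairs are a special case. Column $l$ is *active* if $x_l\ne y_l$, and inactive columns do not contribute to any $m_j$.

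Place mass $Q_l$ at $x_l$ and mass $-Q_l$ at $y_l$ for each active $l$. The total mass at any of these points is a nonempty signed sum of distinct columns, so it is nonzero. By the Vandermonde formula, every configuration therefore has some $m_j\ne0$.

Call $p\in\mathcal O[t]^r$ a *multiplier* for $(x,y)$ if
$$\langle Q_l,p(\xi)\rangle=0\qquad\text{for every active }l\text{ and every }\xi\in\{x_l,y_l\}\setminus\{0,1\}.$$
The name has the following source. If $P=\sum_j\alpha_jt^j$ has fixed vector coefficients, then $\sum_j\langle\alpha_j,m_j\rangle$ has partial derivatives $\langle Q_l,P'(x_l)\rangle$ in $x_l$ and $-\langle Q_l,P'(y_l)\rangle$ in $y_l$.

Let $\partial_{il}$ be a derivation of $\mathbb R$ that sends $Q_{il}$ to $1$ and the other entries of $Q$ to $0$. Applied to each coefficient, it becomes a derivation of $\mathcal O$ that never lowers $v$. For $P=\sum_j\alpha_jt^j\in\mathcal O[t]^r$ with components $P_i$, the product rule gives
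$$\sum_j\langle\alpha_j,\partial_{il}m_j\rangle=P_i(x_l)-P_i(y_l)+\sum_{k\text{ active}}\Big(\langle Q_k,P'(x_k)\rangle\,\partial_{il}x_k-\langle Q_k,P'(y_k)\rangle\,\partial_{il}y_k\Big).\tag{6}$$
If $P'$ is a multiplier, the last sum vanishes, because $\partial_{il}0=\partial_{il}1=0$.

#### Step 2: Exact solutions are nonsingular

**Lemma 3.** *Let $x\ne y$ be real, with $m_1=\dots=m_m=0$. Then every nonzero real multiplier has degree at least $m$.*

*Proof.* Delete the inactive columns, and let $n$ columns remain. If $r=1$, the signed measure of Step 1 annihilates all polynomials of degree at most $m$, so it has at least $m+2$ atoms. A multiplier vanishes at all but two of them, which proves the claim.

Now let $r\ge2$. Suppose that $p\ne0$ is a multiplier of degree less than $m$, and let $P'=p$. Put
$$\mathcal W=\{f\in\mathbb R[t]:\deg f\le m,\ f(x_l)=f(y_l)\text{ for all }l\}.$$
By (6), every component of $P$ is in $\mathcal W$. So $\mathcal W$ contains a nonconstant polynomial. By Lüroth–Noether, it generates a field $\mathbb R(S)$ with $S$ a polynomial, and $\mathcal W\subseteq\mathbb R[S]$. Let $d=\deg S$.

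*First we show that $S(x_l)=S(y_l)$ for all $l$.* Suppose that this fails for $l=1$. After an affine change of $S$, we have $S(x_1)=0$ and $S(y_1)=1$.

Let $E$ be the matrix with entries $S(x_l)^j-S(y_l)^j$, for $l\le n$ and $1\le j\le m/d$. Then $QE=0$, and the first row of $E$ is nonzero. Let $e$ be the rank of $E$, and choose $e$ spanning rows that include the first. The numbers $S(x_l),S(y_l)$ of these rows generate a field $\mathbb F$ of transcendence degree at most $2e-2$ over $\mathbb Q$.

The space $\mathcal W'=\{f:f\circ S\in\mathcal W\}$ is given by the constants and the kernel of $E$, so it has a basis over $\mathbb F$. It also generates $\mathbb R(t)$. Hence $t=f_1/f_2$, where $f_1$ and $f_2\neq0$ are polynomial expressions in elements of $\mathcal W'$.

Consider the complex pairs $u\ne u'$ at which all elements of $\mathcal W'$ agree. Such a pair satisfies $f_2(u)=f_2(u')$ and $uf_2(u)=u'f_2(u')$, so both points are zeros of $f_2$. These pairs therefore form a finite set. This set is defined over $\mathbb F$, so its coordinates are algebraic over $\mathbb F$.

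Every nonzero row of $E$ comes from such a pair. So all entries of $E$ are algebraic over $\mathbb F$. The equation $QE=0$ then expresses $e$ entries of each row of $Q$ through the other entries, with coefficients algebraic over $\mathbb F$. Counting transcendence degrees gives
$$rn\le(2e-2)+r(n-e).$$
This is false for $r\ge2$. Hence $S(x_l)=S(y_l)$ for all $l$, and in particular $d\ge2$.

*Next we construct an element of $\mathcal W$ outside $\mathbb R[S]$.* Write $P=T\circ S$, so that $p=S'\cdot(T'\circ S)$ and $T'\ne0$. Call $l$ *exceptional* if $\langle Q_l,T'(S(x_l))\rangle\ne0$. This number is unchanged when $x_l$ is replaced by $y_l$.

Let $Z$ be the set of values $x_l,y_l$ with $l$ exceptional, omitting $0$ and $1$. Since $p$ is a multiplier, $S'$ vanishes on $Z$. Thus $|Z|\le d-1$.

We claim that the vectors $(\partial z)_{z\in Z}$, over all derivations $\partial$ of $\mathbb R$, span a space of dimension at most $d-2$. This is clear unless $|Z|=d-1$. In that case $S'$ is proportional to $\prod_{z\in Z}(t-z)$, and any exceptional $l$ gives
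$$\int_{y_l}^{x_l}\prod_{z\in Z}(t-z)\,dt=0,\qquad x_l,y_l\in Z\cup\{0,1\}.$$
This is a polynomial relation over $\mathbb Q$ among the elements of $Z$. It is nontrivial, since the integral is nonzero whenever the endpoints differ and no $z$ lies strictly between them. A nontrivial relation of least degree has nonzero gradient at $Z$. Applying $\partial$ to it shows that $(\partial z)_{z\in Z}$ is orthogonal to this gradient. This proves the claim.

For a real polynomial $f$ of degree at most $d-2$, let $P^f$ be an antiderivative of $f\cdot(T'\circ S)$. Then $\deg P^f<\deg P\le m$, so the left side of (6) vanishes for $P^f$. The last sum in (6) has the form
$$\sum_{z\in Z}\beta_zf(z)\,\partial_{il}z,$$
where the $\beta_z$ do not depend on $f$, $i$ or $l$. By the claim, making this sum vanish for all $i,l$ imposes at most $d-2$ linear conditions on $f$. As $f$ has $d-1$ coefficients, some $f\ne0$ satisfies them.

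For this $f$, (6) puts every component of $P^f$ in $\mathcal W\subseteq\mathbb R[S]$. But if $T_i'\ne0$, then
$$\deg P_i^f=d\deg T_i'+\deg f+1,$$
which is not divisible by $d$. This is a contradiction. ∎

#### Step 3: The value of $\kappa(Q)$

Suppose that a real configuration with $n$ active columns matches $m$ moments. By (A), normalize one active pair to $(0,1)$. Being a multiplier is then a system of at most $2n-2$ linear conditions. The vector polynomials of degree less than $m$ form a space of dimension $rm$. Lemma 3 therefore gives
$$rm\le2n-2\le2L-2.\tag{7}$$

Let $\kappa_0$ be the least positive integer such that $m_1=\dots=m_{\kappa_0}=0$ forces $x=y$ for real $x,y$. By (7), $\kappa_0$ satisfies the upper bound in (3). In particular, $\kappa_0\le J$.

For the lower bound, put $b=\lfloor(L-1)/r\rfloor$. By Borsuk–Ulam, there is a unit vector $h$ with $Qh=Qh^3=\dots=Qh^{2b-1}=0$. The configuration $(h,-h)$ matches $2b$ moments, so $\kappa_0\ge2b+1$.

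Clearly $\kappa(Q)\le\kappa_0$. To prove equality, let $m=\kappa_0-1\ge1$, and let $\mathcal M\ne\emptyset$ be the set of real configurations that match $m$ moments. By Lemma 3, the gradients of the $rm$ equations are independent at each point of $\mathcal M$. So $\mathcal M$ is a manifold.

Suppose that $g(x)=g(y)$ throughout $\mathcal M$. Then finitely many closed sets $\{x_l=y_{l'}\}$ cover $\mathcal M$, and one of them has an interior point. At that point, the gradient of $x_l-y_{l'}$ is a linear combination of the gradients of the equations. Translate so that $x_l=y_{l'}=0$. The combination then gives a nonzero multiplier of degree less than $m$, contrary to Lemma 3.

Hence $\kappa(Q)=\kappa_0$, and (3) is proved. From now on we write $\kappa$ for this number.

#### Step 4: Colliding atoms

For a configuration over $\mathcal O$, define
$$\nu=\min_jv(m_j),\qquad a=\min\{j:v(m_j)=\nu\}.$$
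Thus $m_a$ is the first moment difference of leading size. By (R), $1\le a\le J$. If $\bar x\ne\bar y$, then $\nu=0$.

Suppose instead that $\bar x=\bar y$. Group the active columns into clusters $I_z=\{l\text{ active}:\bar x_l=z\}$. For each nonempty cluster, define a magnified configuration by
$$x^z_l=(x_l-z)/s,\qquad y^z_l=(y_l-z)/s\qquad(l\in I_z),$$
with $x^z_l=y^z_l=0$ for the other $l$. Denote its quantities by $m_j^z,\nu^z,a^z$. For $f\in\mathcal O[t]$, Taylor's formula gives
$$\Lambda_z(f):=\sum_{l\in I_z}Q_l\big(f(x_l)-f(y_l)\big)=\sum_{j\ge1}\frac{f^{(j)}(z)}{j!}\,s^jm_j^z .\tag{8}$$

**Lemma 4.** *If $\bar x=\bar y$, then $\nu\le\nu^z+a^z$ for every cluster. Moreover, there are a nonempty set $Z$ of clusters and integers $1\le b_z\le a^z$ such that $a\le\sum_{z\in Z}b_z$ and, for all $z\in Z$ and $f\in\mathcal O[t]$,*
$$\overline{s^{-\nu}\Lambda_z(f)}=\sum_{j=1}^{b_z}\gamma_{z,j}\,\bar f^{(j)}(z),\qquad\gamma_{z,j}\in\mathbb R^r,\quad\gamma_{z,b_z}\ne0 .\tag{9}$$

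*Proof.* Put $\nu_0=\min_{z,j}\big(j+v(m_j^z)\big)$. Then $\nu_0\le\nu^z+a^z$ for every $z$, and (8) gives $\nu\ge\nu_0$.

Let $Z$ be the set of clusters that attain this minimum, and let $b_z$ be the largest $j$ that attains it in cluster $z$. If $j>a^z$, then $j+v(m_j^z)>a^z+\nu^z$. Hence $b_z\le a^z$. By (8), formula (9) holds with $\nu_0$ in place of $\nu$, and the corresponding reduction is zero for clusters outside $Z$.

Fix $z_0\in Z$, and take a real polynomial $f$ with
$$f'=(t-z_0)^{-1}\prod_{z\in Z}(t-z)^{b_z}.$$
When (9) is summed over $Z$, only the term $\gamma_{z_0,b_{z_0}}f^{(b_{z_0})}(z_0)\ne0$ remains. So $\sum_z\Lambda_z(f)$ has order exactly $\nu_0$. It is a real linear combination of the $m_j$ with $j\le\deg f=\sum_Zb_z$. Therefore $\nu=\nu_0$ and $a\le\sum_Zb_z$. ∎

**Lemma 5.** *For every configuration, every multiplier $p$ with $\bar p\ne0$ has $\deg\bar p\ge a-1$.*

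*Proof.* We use induction on the largest value of $v(x_l-y_l)$ over active $l$.

If $\bar x\ne\bar y$, then the real configuration $(\bar x,\bar y)$ matches $a-1$ moments and has $\bar p$ as a multiplier. Lemma 3 applies. This includes the base of the induction.

Now let $\bar x=\bar y$, and suppose that $\deg\bar p\le a-2$. Let $o_z$ be the order to which the vector $\bar p$ vanishes at $z$. Divide $p(z+st)$ by the largest possible power of $s$, and call the result $p^z$.

In $p(z+st)$, the coefficient of $t^{o_z}$ has order exactly $o_z$, and all later coefficients have larger order. So the reduction of $p^z$ is nonzero and has degree at most $o_z$. Also, $p^z$ is a multiplier for $(x^z,y^z)$, because a coordinate equal to $0$ or $1$ is magnified to $0$. By induction,
$$o_z\ge a^z-1\ge b_z-1\qquad(z\in Z).\tag{10}$$

We now gain one more order of vanishing. Let $P=\sum_{j\ge1}\alpha_jt^j$ satisfy $P'=p$. For $j<a$, we have $v(\partial_{il}m_j)>\nu$. For $j\ge a$, we have $v(\alpha_j)>0$ and $v(\partial_{il}m_j)\ge\nu$. So (6) gives
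$$v\big(P_i(x_l)-P_i(y_l)\big)>\nu\qquad\text{for all }i,l.$$
The left side of (9) therefore vanishes for $f=P_i$. By (10), the right side is $\gamma_{z,b_z}\bar P_i^{(b_z)}(z)$. This holds for every $i$, so $o_z\ge b_z$ for every $z\in Z$. Then $\deg\bar p\ge\sum_Zb_z\ge a$, a contradiction. ∎

#### Step 5: The first $\kappa$ moments control the others

Using Euclidean norms, put $F_0=\sum_{j\le\kappa}\|m_j\|^2$ and $F_1=\sum_{j\le J}\|m_j\|^2$.

**Lemma 6.** *On every bounded set of real pairs $(x,y)$, $F_1$ is at most a constant times $F_0$. Consequently, $a\le\kappa$ for every configuration of convergent power series.*

*Proof.* By (A), it is enough to consider the cube $[0,1]^{2L}$. Suppose that the inequality fails there. Then, for each $\theta\in(0,1)$, the function $F_0-\theta F_1$ has a negative minimum on the cube. At a minimizer:

- $F_0<\theta F_1$;
- each coordinate equals $0$ or $1$, or the partial derivative of $F_0-\theta F_1$ in that coordinate is zero.

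These conditions define a bounded semialgebraic set of triples $(x,y,\theta)$ whose closure meets $\{\theta=0\}$. Curve selection gives an analytic arc $(x(s),y(s),\theta(s))$ in this set with $\theta(0)=0$.

By analyticity, each coordinate is identically $0$, is identically $1$, or has an identically vanishing partial derivative. The chain rule then gives
$$\frac{dF_0}{ds}=\theta\,\frac{dF_1}{ds}.$$
At $s=0$ we have $F_0=0$. Hence $x(0)=y(0)$ by Step 3, and $F_1=0$ there too. For small $s>0$ we have $F_1>0$. Comparing orders gives $v(F_0)=v(\theta)+v(F_1)$.

Leading terms cannot cancel in a sum of real squares, so $v(F_1)=2\nu$ and
$$\nu':=\min_{j\le\kappa}v(m_j)=\nu+\tfrac12v(\theta).$$
Since $\nu'>\nu$, we have $a\ge\kappa+1$. Now let
$$P=\sum_{j\le\kappa}m_jt^j-\theta\sum_{j\le J}m_jt^j .$$
The partial derivatives of $F_0-\theta F_1$ are $2\langle Q_l,P'(x_l)\rangle$ and $-2\langle Q_l,P'(y_l)\rangle$, so $P'$ is a multiplier. The coefficients of the second term of $P$ have order at least $\nu+v(\theta)>\nu'$. Thus $s^{-\nu'}P'$ is a multiplier whose reduction is nonzero and has degree at most $\kappa-1\le a-2$. This contradicts Lemma 5.

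For a convergent configuration, the inequality gives $v(F_0)=v(F_1)$, which means that $a\le\kappa$. ∎

#### Step 6: Proof of (4)

For a convergent configuration, put $e=v(x-y)$. We claim that $\nu\le\kappa e$. If $e=0$, then $\nu=0$. If $e\ge1$, magnify a cluster containing a column with $v(x_l-y_l)=e$. The result is convergent and has $v(x^z-y^z)=e-1$. Lemma 4, Lemma 6 and induction give
$$\nu\le\nu^z+a^z\le\kappa(e-1)+\kappa=\kappa e .$$

If (4) failed, curve selection would give an analytic arc with $F_1<\theta\|x-y\|^{2\kappa}$ for small $s>0$ and $\theta(0)=0$. Along it, $2\nu>2\kappa e$. This contradiction completes the proof of Theorem 3. ∎

## 4. Algorithm Design and Complexity Analysis

The algorithm below works for every $Q$ and uses neither $\Delta$ nor $\kappa(Q)$. It runs in phases $h=1,2,\dots$. Phase $h$ uses fresh data and at most $2^h$ samples.

### 4.1. The confidence regions and the sampling rule

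Within a phase, each arm $k$ has a level $n_k$, initially $1$, and an accuracy $\eta_k=2^{-n_k}$. When an arm enters level $n$, we draw $\lceil C_04^n\ln(Kh/\delta)\rceil$ new rewards of that arm from each pool. For $j\le J$, we estimate $(Q\mu_k^j)_i$ by a median of means of $\mathrm{He}_j(X)$.

These statistics have bounded variance. By the Chebyshev and Hoeffding inequalities, for a large enough constant $C_0\ge1$, all $rJ$ estimates are accurate to $2^{-n}$ with probability at least $1-\delta/(4Kh^3)$.

Let $R_k$ be the set of $y\in\Theta$ whose moments $(Qy^j)_i$, $j\le J$, are all within $\eta_k$ of the latest estimates for arm $k$. Put $u(y)=q\cdot y$ if $g(y)\ge0$, and $u(y)=-\infty$ otherwise. Define
$$U_k=\sup_{R_k}u,\qquad V_k=\inf_{R_k}u .$$
These are semialgebraic optimization problems in $L$ variables. We make no claim about their computational cost for large $L$.

Let $b$ maximize $U_k$, and let $b'$ maximize it among the other arms. Unless the stopping rule applies, we raise one level by one:

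- if $V_b=-\infty$, raise the level of $b$;
- otherwise, raise the level of whichever of $b,b'$ has the lower level, breaking ties arbitrarily.

### 4.2. The stopping rule

If $U_b=-\infty$, the algorithm stops and returns $0$. If $V_b>U_{b'}$, it stops and returns $b$. It abandons the current phase if some $R_k$ is empty, or if the next batch would exceed the budget $2^h$.

### 4.3. The sample complexity

**Theorem 4.** *For every $Q$, the algorithm is $\delta$-PAC, and for every $\boldsymbol\mu\in\mathcal S$,*
$$\mathbb E_{\boldsymbol\mu}[\tau_\delta]\le CH(\boldsymbol\mu)\Big(\ln\frac K\delta+\ln\ln\big(3+H(\boldsymbol\mu)\big)\Big).$$

*Proof.* Call a phase *good* if all its estimates have the stated accuracy. At most $h$ levels per arm fit into phase $h$, so that phase is good with probability at least $1-\delta/(4h^2)$.

In a good phase, $R_k$ contains $\mu_k$ and has $\rho$-diameter at most $2\eta_k$. Hence $V_k\le u(\mu_k)\le U_k$, and any recommendation is correct. Summing over $h$ proves the $\delta$-PAC property.

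For the cost, assume $H=H(\boldsymbol\mu)<\infty$. We first note that, for $k\ne k^*$, $y\in\Theta$ and $\eta>0$,
$$g(y)\ge0\ \text{ and }\ q\cdot y\ge\mu^*-\eta\quad\Longrightarrow\quad\varepsilon_k\le\rho(\mu_k,y)+C\eta.\tag{11}$$
To see this, choose $B'<B$ larger than $0$, $\mu^*$ and every $y_l$. Replace each $y_l$ by $\min(y_l+2\eta/\min_jq_j,\,B')$. The new vector has $g>0$ and quality above $\mu^*$.

Suppose that the level of an arm $k\ne k^*$ is raised in a good phase. If $k=b$, then $U_k$ is finite and at least $\mu^*$. If $k=b'$, then $V_b$ is finite, $\eta_b\le\eta_k$, and
$$U_k\ge V_b\ge U_b-2\eta_b\ge\mu^*-2\eta_k .$$
In both cases, (11) gives $\varepsilon_k\le C\eta_k$. Since the gaps are bounded above, $4^{n_k}\le C\varepsilon_k^{-2}$ throughout the phase.

If the level of $k^*$ is raised, there are two possibilities. Either $V_{k^*}=-\infty$, which gives $\varepsilon_{k^*}\le2\eta_{k^*}$, or $n_{k^*}$ is at most the level of another arm. Altogether, $\sum_k4^{n_k}\le CH$.

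A good phase therefore ends with a recommendation whenever $2^h\ge CH\ln(Kh/\delta)$. This holds for all $h\ge h_0$, for some $h_0$ with
$$2^{h_0}\le CH\big(\ln(K/\delta)+\ln\ln(3+H)\big).$$
Each such phase fails to stop with conditional probability at most $1/16$, while the budgets only double. Hence $\mathbb E_{\boldsymbol\mu}[\tau_\delta]\le C2^{h_0}$. ∎

Theorems 1 and 4, together with Corollary 1, give our main result.

**Theorem 5.** *Let $Q$ be generic, or let the pools be disjoint with $M=L$. Let $\kappa=\kappa(Q)$, as described in Theorems 2 and 3, and let $0<\Delta\le c$. Every $\delta$-PAC algorithm satisfies*
$$\sup_{\boldsymbol\mu\in\mathcal S_\Delta}\mathbb E_{\boldsymbol\mu}[\tau_\delta]\ge cK\Delta^{-2\kappa}\ln\frac1\delta .$$
*The algorithm above is $\delta$-PAC, stops almost surely on every instance in $\mathcal S$, and satisfies*
$$\sup_{\boldsymbol\mu\in\mathcal S_\Delta}\mathbb E_{\boldsymbol\mu}[\tau_\delta]\le CK\Delta^{-2\kappa}\Big(\ln\frac K\delta+\ln\ln\frac1\Delta\Big).$$
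*The bounds agree up to constant factors whenever $\delta\le1/(K\ln(1/\Delta))$.*

## 5. Worked Examples

### 5.1. The first example: designed pools and generic pools

Let $M=L$ and $r\le L$, and let the subpopulations have equal sizes. Then the smallest possible value of $\kappa(Q)$ over all systems of $r$ pools is $\lceil L/r\rceil$.

By Theorem 2, this value is attained by disjoint pools containing at most $\lceil L/r\rceil$ subpopulations each. For the lower bound, take any $Q$, and put $m=\lceil L/r\rceil-1$ and $z=(3,6,\dots,3L)$. The map
$$h\mapsto\big(m_j(z+h,z-h)\big)_{j\le m}$$
is odd, and $rm<L$. So it vanishes at some unit vector $h$. Put $x=z+h$ and $y=z-h$, except that $x_l=y_l=3L+3$ where $h_l=0$. The first $m$ moments still match. Both minima occur at the first $l$ with $h_l\ne0$, and they differ. Hence $\kappa(Q)>m$.

For $L=7$, the exponents $2\kappa$ of $1/\Delta$ are as follows.

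| Number of pools $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Best pools, equal shares | 14 | 8 | 6 | 4 | 4 | 4 | 2 |
| Generic compositions | 26 | 14 | 10 | 6 or 8 | 6 | 6 | 2 |

### 5.2. The second example: both values in (3) occur

Let $r=2$ and $L=4$, so that (3) allows $\kappa=3$ or $\kappa=4$. Take $Q$ with algebraically independent free entries. Let $u_1,\dots,u_4\in\mathbb R^2$ be the rows of a matrix whose columns are a basis of $\ker Q$. We claim that $\kappa(Q)=4$ exactly when an invertible linear map sends all the $u_l$ onto the curve
$$\Gamma(\phi)=(\sin\phi,\ \sin\phi\cos\phi).$$

Write $x=z+h$ and $y=z-h$, with $h\ne0$. Three moments match exactly when $h$, $hz$ and $h(3z^2+h^2)$ lie in $\ker Q$. In that case, (7) shows that every $h_l$ is nonzero.

The vector $z$ cannot be constant. If it were, $\ker Q$ would contain $h$ and $h^3$. If these were proportional, a signed sum of the columns of $Q$ would vanish. Otherwise, $\ker Q$ would be defined over a field of transcendence degree at most $3$, whereas it requires $4$.

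So $h$ and $hz$ form a basis of $\ker Q$, and $3z_l^2+h_l^2$ is an affine function of $z_l$. After translating and scaling, $3z_l^2+h_l^2=1$. The points $h_l(1,\sqrt3z_l)$ then lie on $\Gamma$. Conversely, such points give a configuration that matches three moments. Since $\kappa(Q)=\kappa_0$, the claim follows.

*The condition holds on an open set.* The four functions $\Gamma_i\Gamma_j'$ are linearly independent, because they span $\sin\phi,\dots,\sin4\phi$. So there are $\phi_1,\dots,\phi_4$ for which no nonzero matrix $A$ makes every $A\Gamma(\phi_l)$ parallel to $\Gamma'(\phi_l)$. The map $(A,\phi)\mapsto(A\Gamma(\phi_l))_{l\le4}$ from $\mathbb R^8$ to $\mathbb R^8$ is then a local diffeomorphism at $(I,\phi)$.

*The condition fails on an open set.* Order four pairwise nonparallel points of $\Gamma$ by $z_l$. Write either middle point as $\alpha u+\beta u'$ in terms of its two neighbors. Since $1/|h|=(1-3z^2)^{-1/2}$ is convex in $z$, we have $|\alpha|+|\beta|\ge1$.

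Now consider quadruples near $(1,0)$, $(\frac13,\frac13)$, $(0,1)$, $(-\frac13,\frac13)$. Invertible linear maps preserve or reverse the cyclic order of lines through the origin. So one of the two middle points would be a short vector whose neighbors are the long ones. Then $|\alpha|+|\beta|$ would be near $2/3$, which is impossible.

Changing the sign of a $u_l$ does not affect the condition, because $\Gamma$ is symmetric about the origin. After suitable sign changes, a generic plane in $\mathbb R^4$ is the kernel of a positive matrix with unit row sums. Hence the costs $\Delta^{-6}$ and $\Delta^{-8}$ each occur for a set of composition matrices of positive measure.

## 6. Conclusion

In the Gaussian BAICS model, fairness can be certified without observing any subject's subpopulation, but the exponent of the margin rises from $2$ to $2\kappa(Q)$. We identified this exponent for all disjoint pools when every subpopulation is protected, and for generic overlapping pools with any protected set. The loss is large even for a rich proxy: $L-1$ generic pools already cost $\Delta^{-6}$. The lower bounds also apply to any larger model that contains the Gaussian one.

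Several questions remain open. For non-generic overlapping pools, Theorems 1 and 4 still characterize every instance, but we have not computed the worst-case exponent. When the bounds in (3) differ, the value of $\kappa$ is decided by a finite polynomial system, for which we have given a geometric criterion in only one case. Our constants are not uniform in $Q$ or $L$. Finally, the upper bounds require the noise distribution and the pool compositions to be known.
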